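# Sharp Conductance Bounds on the Mixing Times of Equi-Energy Samplers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schmidler and Woodard bounded the mixing time of multichain resampling MCMC from below in terms of conductance. Their bound contains a factor $\psi_A$ that depends on the law of the running sampler and for which no useful general estimate is available. We remove this factor for a class of algorithms containing the equi-energy sampler. With $I$ chains, $R$ energy bins and a bottleneck of flow $e^{-d}$, the mixing time is at least of order $I^{-1}\exp\{c(d/R^{I-1})^{1/I}\}$. The exponent $1/I$ is optimal for every $I\ge2$, even for mixing from the worst initial state. In particular, a one-bin sampler can mix in polynomial time across such a bottleneck with $(1+o(1))\log d/\log\log d$ chains, and no asymptotically smaller number suffices. We also bound $\psi_A$ explicitly under an overlap condition, and prove that the equi-energy sampler with boundedly many chains mixes exponentially slowly on the mean-field Potts model at and below the critical temperature.

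*Keywords and phrases:* adaptive Monte Carlo, conductance, equi-energy sampler, mixing time, tempering.

## 1. Introduction

Markov chain Monte Carlo (MCMC) algorithms built from local moves can remain in one mode of a target distribution for a very long time. The equi-energy sampler (EES) of Kou et al. (2006) addresses this by running chains at several temperatures and letting each jump to past states of the next hotter one. Interacting tempering (Fort et al., 2011) and importance-resampling MCMC (IR-MCMC; Atchadé, 2009) are close relatives. It is natural to ask whether these jumps can overcome a bottleneck shared by all of the underlying Markov kernels.

The main theorem of Schmidler and Woodard (henceforth SW) says that they cannot, provided that a ratio $\psi_A$ is not exponentially large. This ratio measures how far the sampler drifts from its targets near the bottleneck. SW show that $\psi_A=1$ for certain samplers with a common target. They expect it to stay subexponential for the methods in common use, but their general bound for the EES, and its application to the Potts model, remain conditional on this.

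Later work treats related questions. Atchadé and Wang (2012) study rates in the number of iterations, and Brown and Rosenthal (2024) give subgeometric lower bounds under tail conditions. Barta (2014) proves slow mixing of interacting tempering for a needle-in-a-haystack target. Ebbers and Löwe (2019) prove slow mixing on the three-color Potts model in a window of temperatures, for an idealized, reversible EES whose memory already contains every state. Pillai and Smith (2013) give an example in which the EES has smaller autocorrelations than parallel tempering, after a comparable burn-in. We know of no general conductance bound for the EES that is free of $\psi_A$.

Our main result (Theorem 4.1) is such a bound. It requires no assumption on the local kernels beyond those of SW, and it allows the bins and the schedule of moves to be chosen adaptively. For fixed $I$ and $R$, an exponentially narrow bottleneck forces a mixing time of at least $\exp(cd^{1/I})$. Theorem 6.1 gives samplers with mixing time at most $\exp(Cd^{1/I}\log^2d)$. Thus $\psi_A$ can be exponentially large for the EES, and the two theorems determine the exponent of the best possible conductance bound.

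Sections 2 and 3 define the samplers and their mixing times. Section 4 proves the lower bounds, Section 5 applies them, and Section 6 shows sharpness. Section 7 discusses what remains open.

## 2. Adaptive MCMC Techniques

Let $\pi=\pi^{(1)},\dots,\pi^{(I)}$, $I\ge2$, be mutually absolutely continuous distributions on a standard Borel space $\mathcal X$. Fix positive finite versions of their density ratios. Let $T_i$ be an ergodic $\pi^{(i)}$-reversible kernel. Chain $i$ is written $X^{(i)}$, and all chains are adapted to a filtration $(\mathcal F_t)$, which may include auxiliary randomness.

**DEFINITION 2.1.** In a *pooled sampler*, each chain $i<I$ has $R$ *pools*. At time $t$ a pool is an $\mathcal F_t$-measurable subset of $\{0,\dots,t\}$, and it never loses elements. In the step from $t$ to $t+1$, chain $i$ makes an $\mathcal F_t$-measurable choice among the following moves, which use fresh independent randomness.

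1. Hold its state.
2. Make a *local move* according to $T_i$.
3. If $i<I$, *resample* from a nonempty pool. Draw $j$ uniformly from the pool and $U$ uniformly from $(0,1)$, and jump from $x=X_t^{(i)}$ to $y=X_j^{(i+1)}$ if
$$U\le \frac{(d\pi^{(i)}/d\pi^{(i+1)})(y)}{(d\pi^{(i)}/d\pi^{(i+1)})(x)}.\tag{1}$$

*Equi-energy sampler.* Here $\mathcal X$ is divided into $R$ energy bins, and pool $r$ records the visits of chain $i+1$ to bin $r$. Chain $I$ always moves locally. Every other chain moves locally with probability $\alpha$, and otherwise resamples from the pool of its current bin, holding if that pool is empty. The one-bin EES is interacting tempering. Definition 2.1 also covers truncated densities, staggered starts, burn-in and thinning.

*Importance-resampling MCMC.* This differs from the one-bin EES in that $j\le t$ is drawn with probability proportional to $(d\pi^{(i)}/d\pi^{(i+1)})(X_j^{(i+1)})$ and the jump is always accepted. It is not a pooled sampler.

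## 3. Mixing Times

Let $\pi_n$ be the law of $X_n^{(1)}$. Following SW, set
$$\tau_\epsilon=\sup\ \min\{n:\|\pi_{n'}-\pi\|_{\rm TV}<\epsilon\text{ for all }n'\ge n\},$$
where the supremum is over joint initial distributions. Fix $A$ with $0<\epsilon<\pi(A)<1$, and let $H_A$ be the first time any chain is in $A$. Then
$$\Pr(H_A\le n)\le\pi(A)-\epsilon\quad\Longrightarrow\quad\tau_\epsilon>n.\tag{2}$$

Let $p_i$ be $\pi^{(i)}$ conditioned on $A^c$, and put $w_i=dp_i/dp_{i+1}$. On $A^c$ the ratio in (1) is $w_i(y)/w_i(x)$. Define the conductance and the *flow* by
$$\Phi_{T_i}(A)=\frac{\int_A\pi^{(i)}(dx)T_i(x,A^c)}{\pi^{(i)}(A)\pi^{(i)}(A^c)},\qquad \varphi_A=\max_i\pi^{(i)}(A)\Phi_{T_i}(A).$$
By reversibility, $\varphi_A=\max_i\int p_i(dx)T_i(x,A)$.

Unless stated otherwise, our lower bounds start the chains independently from the $p_i$. By (2) with $n=0$, we have $\tau_\epsilon\ge1$. As in SW, let $Y$ be the *restricted process*, in which local moves into $A$ are rejected. Its local kernels $T_i|_{A^c}$ preserve $p_i$. We may couple $X$ and $Y$ to agree until the first such rejection, so for every stopping time $\sigma$ of $Y$,
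$$\Pr(H_A\le n)\le\Pr(\sigma\le n)+\sum_{i}E\sum_{t<n\wedge\sigma}T_i(Y_t^{(i)},A).\tag{3}$$

## 4. Bounds for Pooled Samplers

Put $\gamma(A,i)=\min\{1,\pi^{(i)}(A)/\pi(A)\}$ and
$$\psi_A=\sup_{i,t}\frac{E\,T_i(Y_t^{(i)},A)}{\int p_i(dx)T_i(x,A)}.$$

**THEOREM A** (SW, Theorem 4.1). *Multichain resampling samplers, including the EES and IR-MCMC, satisfy*
$$\tau_\epsilon\ge(\pi(A)-\epsilon)\Big[I\,\psi_A\max_i\gamma(A,i)\Phi_{T_i}(A)\Big]^{-1}.$$

The general estimate of $\psi_A$ in SW bounds its numerator by one, which makes the right side at most one. Our bound does not involve the law of the process.

**THEOREM 4.1.** *Every pooled sampler with $I$ chains and $R$ pools per chain satisfies*
$$\tau_\epsilon\ \ge\ \frac{\pi(A)-\epsilon}{8I}\;2^{h},\qquad h=\frac18\left(\frac{\log_2(1/\varphi_A)}{R^{I-1}}\right)^{1/I}.$$

Since $\varphi_A\le\max_i\gamma(A,i)\Phi_{T_i}(A)$, this applies to every bottleneck covered by Theorem A.

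**PROOF.** Put $b=2^h$. Since $\tau_\epsilon\ge1$, we may assume $b>8I/(\pi(A)-\epsilon)$, so $h\ge3$. Let $n=\lfloor b/4\rfloor-1\ge1$ and $K=\lceil7Rh/2\rceil\le4Rh$. We construct stopping times $\sigma_1\le\dots\le\sigma_I$ and constants $M_1\ge\dots\ge M_I\ge1$ such that
$$E\sum_{t\le n,\ t<\sigma_i}f(Y_t^{(i)})\le M_i\,p_i(f)\qquad\text{for all measurable }f\ge0.\tag{4}$$

Call $v$ a *start* of chain $i$ if $v=0$ or the chain accepts a jump in the step ending at $v$. List $Y^{(i)}_v$ and the results of the local moves made before the next start, and continue the list with independent randomness. This gives a sequence $Z_0^v,Z_1^v,\dots$ which, given $\mathcal F_v$, is a Markov chain with kernel $T_i|_{A^c}$. For $t\le n$,
$$Y_t^{(i)}=Z_k^v\quad\text{for the last start }v\le t\text{ and some }k\le n.\tag{5}$$
Chain $I$ has only the start $0$, and $Z_k^0\sim p_I$. Summing over $t$ and $k$ gives (4) with $\sigma_I=\infty$ and $M_I=b^2$.

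Suppose (4) holds for $i+1$. A state accepted at time $v$ is an earlier state of chain $i+1$, so for $1\le v\le n$,
$$E\big[f(Z_0^v);\ v\text{ is a start},\ v\le\sigma_{i+1}\big]\le M_{i+1}\,p_{i+1}(f).\tag{6}$$
Write $w=w_i$ and $B=b^3M_{i+1}$. The *depth* of a state $y$ is the least integer $\ell\ge0$ with $w(y)\ge B^{-2\ell}$. Let $\ell_t$ be the depth of the last state accepted by chain $i$ up to time $t$, with $\ell_t=0$ if there is none. Let $\sigma_i$ be the minimum of $\sigma_{i+1}$ and the first time $t$ at which one of the following occurs:

- (a) $w(Y_t^{(i)})<B^{-2\ell_t-1}$;
- (b) chain $i$ draws $U<1/B$ in the step ending at $t$;
- (c) $\ell_t\ge K$.

To bound (a), use (6), the identity $w\,p_{i+1}=p_i$, and invariance of $p_i$:
$$E\left[\frac{w(Z_0^v)}{w(Z_k^v)};\ v\text{ is a start},\ v\le\sigma_{i+1}\right]\le M_{i+1}\,p_i(1/w)=M_{i+1}\qquad(v\ge1).$$
Also $E[1/w(Z_k^0)]=1$. If (a) occurs at a time $t\le n$ with $t<\sigma_{i+1}$, then by (5) one of these $(n+1)^2$ ratios exceeds $B$. This has probability at most $(n+1)^2M_{i+1}/B$. Event (b) occurs by time $n$ with probability at most $n/B$. The two bounds sum to at most $1/b$.

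Lemma A.1 (Appendix A) shows that (c) occurs at some $t\le n$, with no (a) before $t$ and no (b) up to $t$, with probability at most
$$e\,\{4n(n+1)\}^{3R}4^{-K}\le b^{6R}b^{-7R}\le1/b.$$
Hence $\Pr(\sigma_i\le n)\le\Pr(\sigma_{i+1}\le n)+2/b$.

Every state accepted before $\sigma_i$ has depth below $K$, and on the set of such states $p_{i+1}\le B^{2K-2}p_i$. Apply (5), (6) and invariance, and sum over $t,v,k\le n$. The left side of (4) is at most $(n+1)^3M_{i+1}B^{2K-2}p_i(f)$. So (4) holds with $M_i=B^{2K-1}$, completing the induction.

We now have $b^3M_i\le(b^3M_{i+1})^{2K}$, and therefore
$$\log_2(b^3M_1)\le5h(8Rh)^{I-1}\le(8Rh)^I/R=\log_2(1/\varphi_A).$$
Take $\sigma=\sigma_1$ in (3) and $f=T_i(\cdot,A)$ in (4) to obtain
$$\Pr(H_A\le n)\le 2I/b+IM_1\varphi_A\le3I/b<\pi(A)-\epsilon.$$
By (2), $\tau_\epsilon\ge\lfloor b/4\rfloor\ge b/8$. □

### 4.1. Overlapping targets

A polynomial dependence on $1/\varphi_A$ is recovered when the targets overlap well on $A^c$. Put $\Lambda_i=\sup_{A^c}1/w_i\ge1$ and $\Lambda_A=\prod_{i<I}\Lambda_i$, and suppose that $\Lambda_A<\infty$.

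**THEOREM 4.2.** *Let $y=(\pi(A)-\epsilon)/(I\Lambda_A\varphi_A)$.*

*(i) Every pooled sampler, with any number of pools, has $\tau_\epsilon\ge\frac12y^{1/(3I)}$.*

*(ii) The one-bin EES and IR-MCMC have $\psi_A\le\Lambda_A$ and $\tau_\epsilon\ge y$.*

**PROOF.** For (i), take every $\sigma_i=\infty$. Since $p_{i+1}\le\Lambda_ip_i$, (5) and (6) give (4) for any $n$, with $M_I=(n+1)^2$ and $M_i=(n+1)^3\Lambda_iM_{i+1}$. By (3),
$$\Pr(H_A\le n)\le I(n+1)^{3I}\Lambda_A\varphi_A.\tag{7}$$
Thus $\tau_\epsilon\ge\max\{1,\lfloor y^{1/(3I)}\rfloor\}$.

For (ii), we show by induction on $t$ that the law of $Y_t^{(i)}$ is at most $m_ip_i$, where $m_i=\Lambda_i\cdots\Lambda_{I-1}$ and $m_I=1$. This holds initially and is preserved by local moves.

In an EES resampling move, the accepted part of the new law is at most the law of the proposal. It is therefore at most $m_{i+1}p_{i+1}=m_ip_i/(\Lambda_iw_i)$. Every proposal from $x$ is accepted with probability at least $1/(\Lambda_iw_i(x))$, so the rejected part is at most $\{1-1/(\Lambda_iw_i)\}m_ip_i$. These bounds sum to $m_ip_i$.

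In IR-MCMC, index $j$ is chosen with probability at most $\Lambda_iw_i(Y_j^{(i+1)})/(t+1)$. The new law is then at most $\Lambda_iw_im_{i+1}p_{i+1}=m_ip_i$.

In both cases $\psi_A\le\Lambda_A$, and (3) gives $\Pr(H_A\le n)\le nI\Lambda_A\varphi_A$. Now apply (2). □

## 5. Examples of Slow Mixing

### 5.1. A mixture of normals

Let $\pi$ be the equal mixture of $N_d(-\mu\mathbf 1,\sigma_1^2\mathrm I)$ and $N_d(\mu\mathbf 1,\sigma_2^2\mathrm I)$, with $\mu>0$ and $\sigma_1>\sigma_2$. Use polynomially many tempered targets, and Metropolis proposals uniform on a ball of radius $1/d$. For $A=\{x:\sum_jx_j\ge0\}$, Woodard et al. (2009) show that $\max_i\gamma(A,i)\Phi_{T_i}(A)$ is exponentially small in $d$. Since $\pi(A)\to1/2$, Theorem 4.1 gives the following.

**COROLLARY 5.1.** *For $\epsilon<1/2$ there is $c>0$ such that, for large $d$, every pooled sampler with these kernels has $\tau_\epsilon\ge cI^{-1}\exp\{c(d/R^{I-1})^{1/I}\}$.*

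For the EES, SW obtain an exponential bound by a symmetry argument when $\mu>2\sigma_1$ and $\sigma_1/\sigma_2<\sqrt e$. For fixed $I$ and $R$, the corollary excludes polynomial mixing without these restrictions.

### 5.2. The mean-field Potts model

For $z\in\{1,\dots,q\}^d$, $q\ge3$, let $a(z)$ be the vector of color proportions. Take
$$\pi^{(i)}(z)\propto\exp\{\lambda_id\|a(z)\|^2/2\},\qquad\lambda=\lambda_1>\dots>\lambda_I\ge0.$$
Let $T_i$ be the Metropolis kernel that proposes a uniform color at a uniform site. The critical value is $\lambda_c=2(q-1)\log(q-1)/(q-2)<q$.

**THEOREM 5.1.** *Let $\lambda\ge\lambda_c$. There are $c,\epsilon_0>0$, depending only on $q$ and $\lambda$, such that for $\epsilon\le\epsilon_0$, all large $d$ and every choice of temperatures:*

*(i) every pooled sampler has $\tau_\epsilon\ge c\,e^{cd/I}$, whatever the number of pools;*

*(ii) if $\lambda<q$, the one-bin EES and IR-MCMC have $\tau_\epsilon\ge e^{cd}/I$.*

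The proof is in Appendix B. For the EES with bounded $I$, and for the samplers in (ii) with polynomial $I$, this removes the proviso on $\psi_A$ from Corollary 5.2 of SW. It also covers $\lambda=\lambda_c$, which they left open.

## 6. Sharpness and Examples of Rapid Mixing

**THEOREM 6.1.** *There is an absolute constant $C$ with the following property. For $\epsilon\in(0,1/2)$, every integer $K\ge K_0(\epsilon)$ and every $2\le I\le K\log K$, there is a one-bin EES on a finite space, with $\alpha=1/2$ and $I$ tempered targets, and a set $A$ with $\pi^{(i)}(A)=1/2$ for all $i$, such that*
$$\max_i\Phi_{T_i}(A)\le\exp\{-(K/2)^I\},\qquad\tau_\epsilon\le\exp\{CK\log^2K\}.$$

The densities are tempered relative to a nonuniform reference measure, and the $T_i$ are general ergodic reversible kernels, as Theorem A permits.

The proof is in Appendix C. The idea is that the history of chain $i+1$ overrepresents certain states. Chain $i$ can then alternate a jump that lowers its target probability at no cost in energy with a local move that raises its energy at no cost in probability. This takes it to a still less probable set, which its own history overrepresents for chain $i-1$.

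Fix $\epsilon<1/2$. Let $\tau_*(I,d)$ be the infimum of $\tau_\epsilon$ over one-bin equi-energy samplers with $I$ chains that have a set $A$ with $\pi(A)=1/2$ and $\varphi_A\le e^{-d}$.

**COROLLARY 6.1.** *(i) For fixed $I\ge2$ there are $c,C'>0$ such that, for large $d$,*
$$c\,d^{1/I}\le\log\tau_*(I,d)\le C'd^{1/I}\log^2d.$$

*(ii) If $\tau_*(I(d),d)$ is polynomially bounded, then $I(d)\ge(1-o(1))\log d/\log\log d$. It is polynomially bounded for some $I(d)=(1+o(1))\log d/\log\log d$.*

**PROOF.** Theorem 4.1 gives the lower bound in (i). When $I\le\log d$, it also shows that polynomial mixing forces $d^{1/I}=O(\log d)$, which gives the lower bound in (ii). For the upper bounds apply Theorem 6.1. In (i) take $K=\lceil2d^{1/I}\rceil$. In (ii) take $K=\lceil2\log d/(\log\log d)^2\rceil$ and $I=\lceil\log d/\log(K/2)\rceil$. □

By Theorem A, these examples have $\psi_A\ge e^{d-o(d)}$. Parallel tempering with the same kernels has mixing time at least a constant times $[\max_i\gamma(A,i)\Phi_{T_i}(A)]^{-1/2}\ge e^{d/2}$ (Woodard et al., 2009, as stated in SW). Part (ii) therefore separates the two algorithms exponentially.

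The acceptance rule (1) is essential in Theorem 4.1.

**PROPOSITION 6.1.** *For each $\epsilon>0$ there are two-chain IR-MCMC samplers with $\pi(A)\to1/2$, $\varphi_A\to0$ and $\tau_\epsilon$ bounded.*

**PROOF.** On $\{+,-,*\}$ take $\pi=(\frac{1-\delta}2,\frac{1-\delta}2,\delta)$ and $\pi^{(2)}=(\delta,\delta,1-2\delta)$. Let $T_1$ move from $*$ to a uniform sign. From a sign, let it move to $*$ with probability $\delta/(1-\delta)$ and otherwise hold. Let $T_2$ draw from $\pi^{(2)}$ with probability $\rho$, and otherwise hold at $*$ or redraw a sign uniformly. For $A=\{+\}$ we have $\varphi_A\le2\delta$.

Take $\alpha=1-\rho$, $k=\lceil\rho^{-1/2}\rceil$ and $t>k$. Then $\Pr(X_t^{(1)}=*)\le\rho+2\delta$. Except with probability $(1-\rho)^{t-k}$, chain 1 resamples between times $k$ and $t$. Its last resampling copies an initial sign of chain 2 with probability at most $k\rho+1/k$. In every other case, a sign held at time $t$ originates in a uniform draw. Hence
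$$\|\pi_t-\pi\|_{\rm TV}\le(1-\rho)^{t-k}+O(\sqrt\rho+\delta).$$
Fix $\rho$ small and let $\delta\to0$. □

## 7. Conclusions

With a fixed number of chains and bins, an exponentially narrow bottleneck always prevents the EES from mixing in polynomial time. Resampling can nevertheless reduce the mixing time to $\exp(d^{1/I+o(1)})$. A proof of exponential slowness must therefore use more than conductance, such as the overlap in Theorem 4.2.

Several questions remain. We have not shown that the dependence on $R$ in Theorem 4.1 is optimal, and Corollary 6.1(i) leaves a factor $\log^2d$. The kernels in Theorem 6.1 do not come from one common Metropolis proposal, so stronger lower bounds may hold for that subclass. Finally, we do not settle the Potts model for the EES with many bins and order $d$ temperatures.

## Appendix A: Result for the Proof of Theorem 4.1

**LEMMA A.1.** *In the proof of Theorem 4.1, the probability that (c) occurs at some $t\le n$, with no (a) before $t$ and no (b) up to $t$, is at most $e\{4n(n+1)\}^{3R}4^{-K}$.*

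**PROOF.** Let $N_k^r(t)$ count the indices in pool $r$ at time $t$ whose states have depth at most $k$, with $N_{-1}^r=0$. Put $\bar N_k^r=\max\{N_k^r,1/(4n)\}$ and
$$c_k(t)=4^k\prod_{r=1}^R\frac1{\bar N_k^r(t)^2\,\bar N_{k-1}^r(t)},\qquad V_t=\sum_{k=0}^{\ell_t}c_k(t).$$
Pools only grow, so $c_k(t+1)\le c_k(t)$. We may therefore bound the increment of $V$ using the coefficients at time $t$. Holding and local moves leave $\ell_t$ unchanged.

Condition on $\mathcal F_t$ and suppose that (a) does not occur at $t$. Suppose the chain resamples from a pool $P$, and condition also on a value $U\ge1/B$. Write $\ell=\ell_t$, and let $N_k$ be the counts for $P$. Because the counts of every pool increase with $k$,
$$\frac{c_{\ell+1}}{c_\ell}\le\frac{4\bar N_\ell\bar N_{\ell-1}}{\bar N_{\ell+1}^2}.\tag{8}$$
A proposal $y$ is accepted exactly when $w(y)\ge Uw(Y_t^{(i)})$. This threshold is at least $B^{-2\ell-2}$, so an acceptable state has depth at most $\ell+1$.

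If $P$ contains no acceptable state of depth $\ell+1$, then $V$ cannot increase. Otherwise $N_{\ell+1}\ge1$, and every state in $P$ of depth at most $\ell$ is acceptable. The expected increment is then at most
$$\frac{c_{\ell+1}(N_{\ell+1}-N_\ell)-c_\ell N_{\ell-1}}{|P|}.$$
If $N_{\ell-1}\ge1$, this is nonpositive, by (8) and $4N_\ell(N_{\ell+1}-N_\ell)\le N_{\ell+1}^2$. If $N_{\ell-1}=0$, then (8) gives $c_{\ell+1}\le c_\ell/n$, so it is at most $V_t/n$.

Thus $(1+1/n)^{-t}V_t$, multiplied by the indicator of no (a) before $t$ and no (b) up to $t$, is a nonnegative supermartingale. We have $V_0\le(4n)^{3R}$, while $V_t\ge4^K(n+1)^{-3R}$ if $t\le n$ and $\ell_t\ge K$. The maximal inequality gives the result. □

## Appendix B: Proof of Theorem 5.1

We use metastability of the disordered phase for $\lambda<q$, as do Ebbers and Löwe (2019). For $\lambda\ge q$ we add a drift estimate of the kind used by Cuff et al. (2012).

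**The disordered phase.** Suppose all $\lambda_i\le\bar\lambda<q$, and fix $q'\in(\bar\lambda,q)$. Let $\bar a=(1/q,\dots,1/q)$. By Taylor expansion there is $r\in(0,1/4]$ such that the relative entropy satisfies $\mathrm{KL}(a\,\|\,\bar a)\ge q'\|a-\bar a\|^2/2$ for $\|a-\bar a\|\le r$. Let $D=\{z:\|a(z)-\bar a\|\le r\}$ and $A=D^c$.

There are at most $(d+1)^q$ values of $a$, and under the uniform distribution each has probability at most $e^{-d\,\mathrm{KL}(a\|\bar a)}$. The set $D$ has uniform probability at least $1/2$ for large $d$. So $p_i$ has density $Z_i^{-1}e^{\lambda_id\|a-\bar a\|^2/2}$ on $D$ relative to the uniform distribution, with $1/2\le Z_i\le(d+1)^q$.

It follows that $\Lambda_i\le Z_i/Z_{i+1}$. Also, a step out of $D$ must begin where $\|a-\bar a\|\ge r/2$. Hence
$$\Lambda_A\le2(d+1)^q,\qquad\varphi_A\le2(d+1)^qe^{-(q'-\bar\lambda)r^2d/8}.\tag{9}$$

For $\lambda\ge\lambda_c$, the law of $a(z)$ under $\pi$ converges to a finite mixture of point masses that gives positive weight to vectors with a coordinate at least $(q-1)/q$ (Ellis and Wang, 1990). Thus $\liminf_d\pi(A)>0$. When $\lambda<q$, both assertions follow from (9) and Theorem 4.2.

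**The case $\lambda\ge q$.** If $a_1=x>1/2$, a move of $T_i$ raises the count of color 1 with probability $p_+=(1-x)/q$. By convexity, it lowers the count with probability
$$p_-=\frac xq\sum_{k\ne1}e^{\lambda_i(a_k-x+1/d)}\le\frac xq\,e^{\lambda/d}\big\{e^{-\lambda_i(2x-1)}+(q-2)e^{-\lambda_ix}\big\}.$$
For every $q\ge3$ we have $3\{e^{-q/2}+(q-2)e^{-3q/4}\}<0.99$. By continuity at $x=3/4$, $\lambda_i=q$, there are $\lambda_0\in(0,q)$, $x_0\in(2/3,3/4)$ and $\rho<1$ such that $p_-\le\rho p_+$ whenever $\lambda_i\ge\lambda_0$, $x\in[x_0,3/4]$ and $d$ is large.

Now take $A=\{a_1<x_0\}$, so $\pi(A)\ge2/3$ by symmetry. Put $f=\rho^{d(a_1-x_0)}$ and $\xi=\rho^{d(3/4-x_0)-1}$. For $\lambda_i\ge\lambda_0$ we have $T_if\le f+\xi$ on $A^c$. Since $f\ge1$ on $A$ and $f\le1$ on $A^c$, both $T_i|_{A^c}f$ and $T_i(\cdot,A)$ are also at most $f+\xi$ on $A^c$.

Fix $\bar\lambda\in(\lambda_0,q)$. Some open subinterval of $[\lambda_0,\bar\lambda]$ of length $(\bar\lambda-\lambda_0)/I$ contains no $\lambda_i$. Call the chains above it *cold* and those below it *hot*. Start cold chains with every site colored 1, and hot chains from their targets conditioned on $D$. Compare $X$ with the process $Y$ that rejects three kinds of moves.

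1. *Hot moves leaving $D$.* The probability that one is attempted by time $n$ is bounded by (7) and (9), applied to the hot chains.
2. *Jumps across the temperature gap.* Hot states have $\|a\|^2\le1/3+1/16$, and cold states have $\|a\|^2\ge4/9$. By (1), each such jump would be accepted with probability at most $e^{-cd/I}$.
3. *Cold moves into $A$.* Let $m_i=E\sum_{t\le n}f(Y_t^{(i)})$ for cold chains, and $m_i=0$ otherwise. The decomposition (5) gives $m_i\le(n+1)^3\{m_{i+1}+(n+1)\xi\}$, so $m_i\le I(n+1)^{3I+1}\xi$. Such a move is attempted with probability at most $\sum_i(m_i+n\xi)$.

After reducing $c$, these bounds give
$$\Pr(X_n^{(1)}\in A)\le I^2(n+1)^{3I+1}e^{-cd}+ne^{-cd/I}.$$
For a sufficiently small constant $c'$, the right side is below $1/3$ whenever $n+1\le c'e^{c'd/I}$. Together with $\tau_\epsilon\ge1$, this proves (i). □

## Appendix C: Proof of Theorem 6.1

Notation is local to this appendix. Throughout, $K$ is large, $L=K\log^2K$, and constants in $O(\cdot)$ are absolute. We first construct a sampler on a space $\Omega$, and then attach a sign to each state to define $A$.

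### C.1. The construction

Put $S=K^2$ and $D_{I-1}=K^2-K$. For $1\le g\le I-2$ put $D_g=(K/2)D_{g+1}$, and let $\Delta=4(D_1+K)$. Then $D_1\ge(K/2)^I$ and $\Delta\ge4K^2$.

The space $\Omega$ is a disjoint union $G_0\cup\dots\cup G_{I-1}$. Each state carries numbers $u\ge0$ and $s\in[0,\Delta/4]$, and each state outside $G_0$ has a *rank*.

- $G_0=\{o\}$, with $u=s=0$.
- For $1\le g\le I-2$, $G_g$ consists of states $b_k,r_k$, $0\le k<K$. Both have $s=kD_{g+1}/2$. Set $u(b_k)=K$ and $u(r_k)=K+D_{g+1}/2$. Their ranks are $k$ and $k+1$ respectively, and the top rank is $K$.
- $G_{I-1}=\{(j,k):0\le j,k\le S\}$, with $s(j,k)=k$. Write $j_k=j$ if $k\ge j$, and $j_k=0$ otherwise. Set $u(j,k)=K-j_k/K$ for $k<S$, and $u(j,S)=0$. The rank is $\min\{S,\ k+\lfloor(k-j_k)/(K-1)\rfloor\}$, and the top rank is $S$. Write $b_k=(k,k)$.

In the last case, for $k<S$,
$$u+s=K+\Big(1-\frac1K\Big)\Big(k+\frac{k-j_k}{K-1}\Big).$$
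Consequently, in every $G_g$ with $g\ge1$, the state $b_z$ minimizes $u+s$ and maximizes $s$ among the states of a non-top rank $z$. States of top rank have $u+s\ge K+D_g$. Also $K^4\le N:=|\Omega|\le K^5$.

For $x\in G_g$, define the energy $\mathsf E(x)=g\Delta+s(x)$. Define weights $W_1(x),\dots,W_I(x)$ by
$$W_{g+1}(x)=e^{-u(x)},\qquad W_i(x)=W_{i+1}(x)\,e^{i\Delta-\mathsf E(x)}\quad(1\le i<I).$$
Then $W_g(x)=e^{-u(x)-s(x)}$ if $g\ge1$, and $W_i(x)\le e^{-2K^2}$ for $i\notin\{g,g+1\}$.

Let $\pi^{(i)}\propto W_i$. These are tempered versions of the density $e^{-I\mathsf E}$ relative to the measure $W_Ie^{\mathsf E}$, with inverse temperatures $(I+1-i)/I$. A jump from $x$ to $y$ is accepted with probability $\min\{1,e^{\mathsf E(x)-\mathsf E(y)}\}$.

The *trap* of level 1 is $C_1=\{o\}$. For $2\le i<I$, the trap $C_i$ is the set of states $r_k$ of $G_{i-1}$. At each level we partition $\Omega$ into *classes*.

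- At level $i<I$, divide $G_i$ by rank, add $C_i$ to the top class, and add all remaining states to class 0.
- At level $I$, use the rows $\{(j,k):0\le k\le S\}$, and add all remaining states to row 0.

Let $\Gamma_i$ be the reversible kernel that draws from $\pi^{(i)}$ conditioned on the current class. Writing $G_{\le g}=G_0\cup\dots\cup G_g$, we have the following facts.

- **(F1)** For $i<I$, $b_z$ is a heaviest state of the non-top class $z$. So $\Gamma_i$ moves from that class to $b_z$ with probability at least $1/N$.
- **(F2)** From the top class, $\Gamma_i$ lands outside $C_i$ with probability at most $Ne^{-D_i/2}\le e^{-K^2/4}$. All states of $C_i$ are equally likely.
- **(F3)** For $i\ge2$ and every $x$, $\Gamma_i(x,G_{\le i-2})\le Ne^{K-2K^2}\le e^{-K^2}$.
- **(F4)** A jump from $G_g$ to $G_{g'}$ with $g'>g$ is accepted with probability at most $e^{-K^2}$.

Set $T_i^0=\Gamma_i$ for $i\ge2$, and $T_1^0=(1-\kappa)\Gamma_1+\kappa\pi^{(1)}$, where $\kappa\le e^{-2K}$ is chosen below. We call the last term a *refresh*.

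### C.2. Reaching the traps

Run the one-bin EES with kernels $T_i^0$ and $\alpha=1/2$ from arbitrary fixed states. When level $i$ is under discussion, $Q_t$ denotes the empirical distribution of $X_0^{(i+1)},\dots,X_t^{(i+1)}$.

For $i\le I-2$, call $t$ *good for level $i$* if $Q_t(x)\ge1/(24K)$ for all $x\in C_{i+1}$.

For $i=I-1$, let row $j$ be the class containing $X_0^{(I)}$, and let $\mu$ be $\pi^{(I)}$ conditioned on that class. Call $t$ good if $\max_x|Q_t(x)-\mu(x)|\le e^{-K}/(2N)$. The total weight of the class lies in $[1,N]$, so at good times
$$\frac{e^{-u(j,k)}}{2N}\le Q_t(j,k)\le2e^{-u(j,k)}\qquad(0\le k\le S),\tag{10}$$
and all other states together have $Q_t$-mass at most $e^{-K}$.

**LEMMA C.1.** *There is an integer $m$ with $e^{2K}\le m\le e^{O(L)}$, independent of $\kappa$, with the following property. Condition on the paths of chains $i+1,\dots,I$, and suppose that times $t,\dots,t+m$ are good for level $i$. Then, from any state at time $t$, chain $i$ visits $C_i$ within $m$ steps with probability at least $1-e^{-K^2}$.*

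**PROOF.** Under this conditioning, chain $i$ is a time-inhomogeneous Markov chain. For each non-top rank $z$ we find a state $y_z$ and a number $\rho\ge e^{-2K}$ such that, at good times:

- a resampling move from $b_z$ jumps to $y_z$ with probability at least $\rho$;
- a resampling move from any state of class $z$ is accepted with probability at most $N^3\rho$.

For $i\le I-2$, take $y_z=r_z$ and $\rho=1/(24K)$. The first property holds because $b_z$ and $r_z$ have equal energy, and the second is trivial.

For $i=I-1$, let $v=\max_ke^{-u(j,k)-(k-z)_+}\ge e^{-K}$. Since $u(j,\cdot)$ is nonincreasing, there is a maximizer $k\ge z$. Take $k'=\min\{k+1,S\}$, $y_z=(j,k')$ and $\rho=v/(2eN)$. The first property follows from (10). No state of class $z$ has more energy than $b_z$, so the acceptance probability in the second is at most $2Nv+e^{-K}\le N^3\rho$.

Until a jump is accepted or a refresh occurs, the chain stays in class $z$. Such an interruption has probability at most $N^3\rho$ per step. Consider $J=\lceil1/(4N^3\rho)\rceil$ consecutive pairs of steps. Each pair is reached without interruption with probability at least $1/2$. By (F1), it then consists of a $\Gamma_i$-move to $b_z$ and a jump to $y_z$ with probability at least $\rho/(8N)$. These $J$ events are disjoint. Hence the chain reaches $y_z$ within $2J=O(e^{2K})$ steps with probability at least $1/(64N^4)$.

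Let $z'$ be the rank of $y_z$. For $i\le I-2$ we have $z'=z+1$. For $i=I-1$, the rank formula and $k'\ge z+1$ show that either $z'=S$, or $z<j\le z'$, or else $j_{z'}=j_z$ and
$$z'-j_z\ge\max\{1,\ (1+1/K)(z-j_z)\}.$$
So $O(K\log K)$ iterations of $z\mapsto z'$ reach the top rank. By (F2), one further step enters $C_i$ with probability at least $1/4$.

From any state, therefore, the chain reaches $C_i$ within $e^{O(K)}$ steps with probability at least $(64N^4)^{-O(K\log K)}=e^{-O(L)}$. Repeating this trial $e^{O(L)}$ times proves the lemma. □

Put $\zeta(t)=(t+1)^{-1/2}+e^{-K^2/4}$. The average of $\zeta$ over $0,\dots,t$ is at most $2\zeta(t)$, and $\zeta(t')\le\sqrt2\,\zeta(t)$ whenever $t'+1\ge(t+1)/2$.

**LEMMA C.2.** *For all $t\ge0$:*

*(i) $\Pr(X_t^{(i)}\in G_{\le i-2})\le9^{I-i}\zeta(t)$ for $2\le i\le I$;*

*(ii) the probability that some time in $[t,2t]$ is not good for level 1 is at most $e^{O(L)}\zeta(t)$.*

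**PROOF.** Let $f_i(t)$ be the probability in (i). The bound is trivial at $t=0$, and follows from (F3) for $i=I$. For $i<I$, (F3) gives
$$f_i(t+1)\le e^{-K^2}+\frac12f_i(t)+\frac1{2(t+1)}\sum_{t'\le t}f_{i+1}(t').$$
With $a=9^{I-i-1}\ge1$, induction bounds this by $(1+5.5\sqrt2\,a)\zeta(t+1)\le9a\,\zeta(t+1)$.

For (ii), let $g_i(t)$ be the corresponding probability for level $i$. We find constants $A_i$ with $g_i\le A_i\zeta$. After time 0, chain $I$ is i.i.d. with law $\mu$. Hoeffding's inequality gives $g_{I-1}(t)\le2N(t+1)\exp(-te^{-3K})$ for $t\ge e^{3K}$, so we may take $A_{I-1}=e^{O(K)}$.

Let $2\le i<I$. By (F2), (F4), and part (i) for chain $i+1$, chain $i$ exits $C_i$ in the step from time $t$ with probability at most $4\cdot9^I\zeta(t)$. For $t\ge2m$, apply Lemma C.1 on $[t-m,t]$ and add the probabilities of an exit in that interval. This gives
$$\Pr(X_t^{(i)}\notin C_i)\le g_i(t-m)+e^{-K^2}+8m9^I\zeta(t)=O(A_i+9^Im)\,\zeta(t).\tag{11}$$
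The final bound holds trivially for $t<2m$.

For each step, generate in advance the coin choosing the type of move and an independent draw from the top class, to be used if the chain moves locally from that class. Fix $x\in C_i$ and $t\ge1$. Among the first $t$ steps, the number with a local coin and draw $x$ is binomial, with success probability at least $1/(3K)$. By Chebyshev's inequality, all $K$ of these counts are at least $t/(4K)$, except with probability $48K^2/t$.

By (11) and Markov's inequality, at most $t/(8K)$ of these steps begin outside $C_i$, except with probability $O(K(A_i+9^Im))\zeta(t)$. When both events hold, every $x\in C_i$ has been visited at least $t/(8K)$ times by time $t$. All times in $[t,2t]$ are then good for level $i-1$.

Thus we may take $A_{i-1}=O(K(A_i+9^Im))$. Since $I\log K\le L$, iteration gives $A_1=e^{O(L)}$. □

### C.3. Completion of the proof

Take $\kappa=1/(K^2m)$ and $\xi=e^{-D_1}/2$. Let $\mathcal X=\Omega\times\{+,-\}$, with an independent uniform sign under every target, and let $A=\Omega\times\{+\}$.

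A move of $T_i$ takes the $\Omega$-component from $x$ to $y$ according to $(1-\eta)T_i^0+\eta\pi^{(i)}$, where $0<\eta\le e^{-K^2}$ is chosen last. The move is then *marked* with probability $h_i(x,y)$. Here $h_i=\xi$, except that $h_1(x,y)=1$ for distinct $x,y$ in the top class of level 1. A marked move redraws the sign uniformly, and an unmarked move keeps it.

Since $h_i$ is symmetric, $T_i$ is reversible. All of its entries are positive, so it is ergodic. The conductance $\Phi_{T_i}(A)$ equals the stationary probability of a mark, whence
$$\Phi_{T_i}(A)\le\xi+2Ne^{-K-D_1}\le e^{-D_1}\le\exp\{-(K/2)^I\}.$$

It remains to bound $\tau_\epsilon$. The $\Omega$-components, which we continue to call $X^{(i)}$, evolve without reference to the signs. Put $\theta=\pi^{(1)}(\Omega\setminus\{o\})\in[e^{-K}/2,Ne^{-K}]$. Then $\kappa\theta\ge e^{-O(L)}$, and $L=o(K^2)$. By (F2) and (F4), whatever the other chains do, chain 1 leaves $o$ with probability at most $\kappa\theta$ per step. From any other state it enters $o$ with probability at least $\kappa/4$. Hence
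$$\Pr(X_t^{(1)}\ne o)\le e^{-\kappa t/4}+4\theta.\tag{12}$$

The *ancestry* of a state is found by tracing its chain backward in time and passing, at each accepted jump, to the state that was copied. Let $\mathcal E_t$ be the event that $X_t^{(1)}=o$ and its ancestry contains a mark. This event does not depend on the redrawn signs, so the sign is uniform given $\mathcal E_t$. Therefore
$$\|\pi_t-\pi\|_{\rm TV}\le\Pr(\mathcal E_t^c)+\theta.\tag{13}$$

*The case $\eta=0$.* Let $M=\lceil K/(\kappa\theta)\rceil$, so $m\le M\le e^{O(L)}$. For $t\ge4M$, consider the steps from time $t-M$ to time $t$. We exclude five events.

1. $X_t^{(1)}\ne o$. This is bounded by (12).
2. Chain 1 stays at $o$ throughout. Refreshes alone give an exit probability of $\kappa\theta/2$ per step, so this has probability at most $e^{-K/2}$.
3. The state $o$ is proposed to chain 1 in a resampling move. By Lemma C.2(i), this has probability at most $4M9^I\zeta(t)$.
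4. Some time in $[t-M,t+m]$ is not good for level 1. By Lemma C.2(ii), this has probability at most $e^{O(L)}\zeta(t)$.
5. Those times are all good, but a refresh occurs from a state other than $o$. Condition on the paths of the other chains. The expected number of excursions from $o$ meeting the window is at most $1+M\kappa\theta\le K+2$. By Lemma C.1, each has conditional expected length at most $2m$ within the window. So this event has probability at most $2m(K+2)\kappa=O(1/K)$.

If none of these occurs, the last arrival at $o$ lies in the window and is neither a jump nor a refresh. It is therefore a move between distinct states of the top class, and is marked. No jump is accepted afterwards, so $\mathcal E_t$ occurs.

Take $n_0=\lfloor e^{CL}\rfloor$ with $C$ a sufficiently large absolute constant. Since $L=o(K^2)$, all five bounds tend to zero as $K\to\infty$, uniformly over $t\ge n_0$, $I\le K\log K$ and initial states. For $K\ge K_0(\epsilon)$, (13) gives $\|\pi_t-\pi\|_{\rm TV}\le\epsilon/2$ for all $t\ge n_0$.

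*The case $\eta>0$.* Let $\nu_i(t)$ be the probability that the ancestry of $X_t^{(i)}$ has no mark. Every local move is marked with probability at least $\xi$. Hence $\nu_I(t)\le(1-\xi)^t$ and, for $i<I$,
$$\nu_i(t+1)\le\Big(1-\frac\xi2\Big)\nu_i(t)+\frac1{2(t+1)}\sum_{t'\le t}\nu_{i+1}(t').$$
By downward induction on $i$, $\nu_1(t)\to0$ uniformly in $\eta$ and in the initial states. By (12) and (13), there is $n_1\ge n_0$, independent of $\eta$, such that $\|\pi_t-\pi\|_{\rm TV}\le\epsilon/2$ for all $t\ge n_1$.

Finally choose $\eta\le\epsilon/(4In_1)$. Up to time $n_1$, the sampler can be coupled to agree with the one having $\eta=0$, except with probability $\epsilon/4$. Thus $\|\pi_t-\pi\|_{\rm TV}\le3\epsilon/4$ for every $t\ge n_0$ and every initial distribution, and $\tau_\epsilon\le e^{CL}$. □

## References

Atchadé, Y. F. (2009), "Resampling from the past to improve on MCMC algorithms," *Far East Journal of Theoretical Statistics*, 27, 81–99.

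Atchadé, Y. F., and Wang, Y. (2012), "On the convergence rates of some adaptive Markov chain Monte Carlo algorithms," arXiv:1207.6779.

Barta, W. (2014), "Forgetting the starting distribution in finite interacting tempering," arXiv:1406.0547.

Brown, A., and Rosenthal, J. S. (2024), "Upper and lower bounds on the subgeometric convergence of adaptive Markov chain Monte Carlo," arXiv:2411.17084.

Cuff, P., Ding, J., Louidor, O., Lubetzky, E., Peres, Y., and Sly, A. (2012), "Glauber dynamics for the mean-field Potts model," *Journal of Statistical Physics*, 149, 432–477.

Ebbers, M., and Löwe, M. (2019), "Equi-energy sampling does not converge rapidly on the mean-field Potts model with three colors close to the critical temperature," arXiv:1904.00394.

Ellis, R. S., and Wang, K. (1990), "Limit theorems for the empirical vector of the Curie–Weiss–Potts model," *Stochastic Processes and their Applications*, 35, 59–79.

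Fort, G., Moulines, E., and Priouret, P. (2011), "Convergence of adaptive and interacting Markov chain Monte Carlo algorithms," *Annals of Statistics*, 39, 3262–3289.

Kou, S. C., Zhou, Q., and Wong, W. H. (2006), "Equi-energy sampler with applications in statistical inference and statistical mechanics," *Annals of Statistics*, 34, 1581–1619.

Pillai, N. S., and Smith, A. (2013), "Finite sample properties of adaptive Markov chains via curvature," arXiv:1309.6699.

Schmidler, S. C., and Woodard, D. B., "Lower bounds on the convergence rates of adaptive MCMC methods," manuscript, Duke University and Cornell University.

Woodard, D. B., Schmidler, S. C., and Huber, M. (2009), "Sufficient conditions for torpid mixing of parallel and simulated tempering," *Electronic Journal of Probability*, 14, 780–804.
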